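# Block Hedges and the Complexity of Identifying Macro Causal Effects in a C-DMG over ADMGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster-directed mixed graph (C-DMG) summarizes an unknown acyclic causal graph by grouping its variables, and the summary may contain cycles. The do-calculus is known to be complete for C-DMGs one rule at a time, which does not determine which effects are identifiable. We study identifiability itself. For unknown cluster sizes, we give a polynomial-time graphical criterion that is sound in every C-DMG. It is complete in a class that contains all acyclic C-DMGs, all unconfounded C-DMGs, and many graphs with confounded cycles. We then prove that some restriction is unavoidable unless P = NP: identifiability in general C-DMGs is coNP-hard, both for unknown cluster sizes and when every cluster has size two. The results also settle the status of SC-hedges. Their absence implies identifiability, but their presence does not rule it out.

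## 1 Introduction

A causal effect is identifiable when the observational distribution and the available causal knowledge determine it. If that knowledge is an acyclic directed mixed graph (ADMG), the do-calculus (Pearl, 1995) derives every identifiable effect. Failure is witnessed by a subgraph called a hedge, which can be found in polynomial time (Shpitser and Pearl, 2006; Huang and Valtorta, 2006).

Often only the relations between groups of variables are known. Anand et al. (2023) extended the classical theory to acyclic cluster graphs. Ferreira and Assaad (2025) allowed cycles between clusters. Their main theorem says that the three rules of the do-calculus are sound in a C-DMG and that, under an assumption on cluster sizes, a rule that fails in the C-DMG fails in some compatible ADMG. Yvernes et al. (2025a) proved this *atomic* completeness for a calculus that handles arbitrary known sizes.

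Atomic completeness leaves a gap, because different ADMGs may reach the same answer by different derivations (see also Yvernes et al., 2025b). Ferreira and Assaad point out this limitation. They propose the SC-hedge as an obstruction and ask whether it is complete. Closing the gap requires reasoning about distributions that fit two graphs at once. This is difficult in general: even the independences implied by two Bayesian networks are undecidable (Li, 2024).

We work under the size assumption of Ferreira and Assaad and make three contributions.

- We prove an inference rule, valid in every C-DMG, that separates the mechanisms lying on a common cycle (Theorem 1).
- We derive a polynomial-time criterion for identifiability. It is always sound (Theorem 2), and for unknown sizes it is complete in the class of *tame* C-DMGs (Theorem 3). Its soundness answers the question on SC-hedges.
- We prove that identifiability in general C-DMGs is coNP-hard under either form of the size assumption (Theorem 4). So no polynomial-time method is both sound and complete unless P = NP.

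Our algorithm follows the recursion of Tian and Pearl (2003). Its closest relative is the algorithm of Forré and Mooij (2019) for models with feedback, which keeps each strongly connected component whole. Acyclicity of the underlying model lets us split these components.

Section 2 fixes notation, Section 3 presents the criterion, and Section 4 gives the hardness result. Section 5 discusses what remains open. The proofs are in the appendix.

## 2 Notation and Definitions

We consider acyclic structural causal models (SCMs) with independent exogenous variables. There are finitely many observed variables, each with a finite state space, and their joint distribution is positive.

**Definition 1 (C-DMG over ADMGs).** Partition the observed variables of an SCM into a set $\mathbb C$ of clusters. Its C-DMG $G$ has an edge $C\to C'$, or $C\leftrightarrow C'$, exactly when the ADMG of the model has such an edge between a variable of $C$ and a variable of $C'$. The model is then *compatible* with $G$.

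**Definition 2 (Identifiability).** Let $X,Y\subseteq\mathbb C$ be disjoint. The macro causal effect $P(y\mid do(x))$ is *identifiable* in $G$ if any two compatible models on the same variables with the same observational distribution agree on it. The two models may have different ADMGs.

**Assumption 1 (Ferreira and Assaad, 2025).** Either (i) the cluster sizes are unknown, or (ii) they are known and no cluster of size one shares its strongly connected component with another cluster.

Under (i), Definition 2 ranges over all finite cluster sizes.

For $W\subseteq\mathbb C$, we write $G[W]$ for the induced subgraph and $\mathrm{An}_W(S)$ for the ancestors of $S$ in it, including $S$. The *districts* of $W$ are the components of $G[W]$ under bidirected edges. We call $W$ *connected* if it has one district, and *strongly connected* if $G[W]$ is strongly connected under directed edges. SCC stands for strongly connected component. Self-loops are allowed in $G$, but the graphical notions below ignore them.

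The *kernel* $Q[W]$ is the distribution of the variables in $W$ when all other observed variables are set by intervention. Throughout,
$$A=\mathrm{An}_{\mathbb C\setminus X}(Y),\qquad\text{so that}\qquad P(y\mid do(x))=\sum_{A\setminus Y}Q[A].$$

## 3 Identification of Macro Causal Effects by Blocks

### 3.1 Blocks in a C-DMG over ADMGs

In a known ADMG, $Q[W]$ determines the kernel of each district of $W$. This fails in a C-DMG: in $C\rightleftarrows C'$, a dependence can be attributed to either cluster. One such exchange can make further exchanges possible. The next definition tracks how far they spread.

**Definition 3 (Cells, links and blocks).** Let $W\subseteq\mathbb C$. A *cell* is a nonempty intersection of a district of $W$ with an SCC of $G[W]$. The *window* $F(U)$ of a cell $U$ consists of $U$ and its parents in that SCC.

Each cell has a set of *heads*, initially $\mathrm{Hd}(U)=U$. Distinct cells $U,U'$ are *linked* if
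$$\mathrm{Hd}(U)\cap F(U')\neq\emptyset\quad\text{and}\quad \mathrm{Hd}(U')\cap F(U)\neq\emptyset .$$
Whenever they are linked, add $\mathrm{Hd}(U')\cap F(U)$ to $\mathrm{Hd}(U)$. Repeat until nothing changes.

The *blocks* of $W$ are obtained by merging districts that contain linked cells. A set is *tied* if it has one block.

Head sets only grow, so the result is independent of the order of updates and is computable in polynomial time. Linked cells always lie in the same SCC.

**Theorem 1 (Block rule).** *Let $G$ be any C-DMG, with any cluster sizes, and let $W\subseteq\mathbb C$. Two compatible models that agree on $Q[W]$ agree on $Q[B]$ for every block $B$ of $W$.*

No faithfulness assumption is needed.

**Example 1.** In the cycle $C_1\to C_2\to C_3\to C_1$, no cells are linked. The kernel of each cluster is therefore determined, and every macro effect is identifiable.

**Example 2.** Add the edge $C_2\to C_1$. Now $\{C_1\}$ and $\{C_2\}$ are linked, so $C_2$ becomes a head of $\{C_1\}$. This in turn links $\{C_1\}$ to $\{C_3\}$, although $C_3$ lies on no cycle of length two. If $C_1\rightleftarrows C_2$ is replaced by $C_1\rightleftarrows C_4\rightleftarrows C_2$, then $\{C_3\}$ is again a block.

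### 3.2 Non-identifiability: block hedges

**Definition 4 (Block hedge).** A *block hedge* for $(X,Y)$ is a pair of tied sets $S\subseteq W$ such that
$$S\subseteq A,\qquad W\not\subseteq A,\qquad W=\mathrm{An}_W(S).$$

Replacing "tied" by "connected" gives the ordinary hedge criterion.

**Theorem 2 (Soundness).** *In every C-DMG, the existence of a block hedge can be tested in polynomial time. If there is no block hedge for $(X,Y)$, then $P(y\mid do(x))$ is identifiable, whatever the cluster sizes.*

An SC-hedge is a hedge in the graph obtained by joining all clusters of each SCC with bidirected edges.

**Corollary 1.** *If there is no SC-hedge for $(X,Y)$, then $P(y\mid do(x))$ is identifiable.*

This is the direction left open by Ferreira and Assaad. The opposite direction, stated as their Theorem 5, does not hold. In Example 1, the edge $C_1\to C_2$ and the added edge $C_1\leftrightarrow C_2$ form an SC-hedge, yet the effect of $C_1$ on $C_2$ is identifiable.

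**Definition 5 (Tame C-DMG).** A C-DMG is *tame* if every tied set either is connected or has only strongly connected districts.

Each of the following conditions implies tameness.

1. *No bidirected edge touches a directed cycle.* A district containing a linked cell is then a single cluster. This covers all acyclic and all unconfounded C-DMGs.
2. *There is no cycle of length two, and no district meets an SCC twice.* Cells are then single clusters, and a first link would be a cycle of length two. Clusters on cycles may be confounded with clusters elsewhere, including on other cycles.
3. *Any two clusters in the same SCC are joined by a bidirected edge.* Each SCC of an induced subgraph is then one cell.

**Theorem 3 (Completeness).** *Let $G$ be tame and let the cluster sizes be unknown. Then $P(y\mid do(x))$ is identifiable if and only if there is no block hedge for $(X,Y)$.*

The counterexamples in the proof use only binary observed variables. Since they can be padded, the equivalence also holds for all sufficiently large known sizes. In Example 2, the effect of $C_3$ on $C_2$ is not identifiable in the graph with three clusters, and it is identifiable in the graph with four.

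## 4 Hardness when cycles and confounding interact

Outside the tame class, a block hedge need not prevent identification. Consider $X\leftrightarrow Z_1\rightleftarrows Z_2\leftrightarrow Y$ with $X\to Y$ and $Z_1\to Y$. It has a block hedge, but $\{Z_1,Z_2\}$ is a back-door set. The next theorem shows that no efficient refinement of the criterion covers all graphs, unless P = NP.

**Theorem 4 (Hardness).** *Deciding whether a macro causal effect is identifiable in a C-DMG is coNP-hard. This holds for unknown cluster sizes, and also when all clusters are known to have size two. It holds even if the treatment is one cluster, no district meets an SCC twice, and the effect is identifiable in each compatible ADMG taken separately.*

In these instances, the whole difficulty is whether the formulas from different ADMGs agree. Theorem 3 shows that both ingredients of the reduction are needed. For unknown sizes, among graphs in which no district meets an SCC twice, the problem becomes polynomial if either bidirected edges or cycles of length two are forbidden.

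## 5 Conclusion and discussion

We have strengthened atomic completeness to an exact, efficient characterization of identifiability in tame C-DMGs with unknown cluster sizes. We have also shown that, unless P = NP, no efficient characterization exists for all C-DMGs under either branch of Assumption 1.

Three questions remain. We give no upper bound on the complexity of the general problem. The criterion is sound for small known sizes, but we do not claim that it is complete there. Finally, Theorem 1 is a uniqueness statement, and an efficient way to compute block kernels from data is still needed.

## A Appendix

### A.1 Useful definitions and properties

**Property 1 (Tian and Pearl, 2003).** For a set $S$ of observed variables, with $Q[\emptyset]=1$:

- (a) $Q[S]$ is positive and depends only on $S$ and its parents.
- (b) $Q[S_1\cup S_2]=Q[S_1]Q[S_2]$ if $S_1,S_2$ are disjoint and no bidirected edge joins them.
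- (c) $\sum_R Q[S]=Q[S\setminus R]$ if $R\subseteq S$ has no child in $S\setminus R$.

These follow from $Q[S]=\mathbb E\prod_{V\in S}\mathbf 1\{f_V(\mathrm{pa}_V,L)=v\}$, where $L$ denotes the exogenous variables. This expression is at least the observational probability, which gives positivity.

For two models, write $h[S]=\log(Q'[S]/Q[S])$. In the setting of (c), summing $Q'[S]=Q[S]e^{h[S]}$ over $R$ gives:

- (d) If $h[S]$ does not depend on $R$, then $h[S\setminus R]=h[S]$.

**Property 2 (Monotonicity).** If $W_0\subseteq W$, each block of $W_0$ lies in a block of $W$. Consequently, the union of two intersecting tied sets is tied.

*Proof.* Each cell $U$ of $W_0$ lies in a cell $\hat U$ of $W$, and $F(U)\subseteq F(\hat U)$. Induction on the updates gives $\mathrm{Hd}(U)\subseteq\mathrm{Hd}(\hat U)$. Hence linked cells map to equal or linked cells. Districts also map into districts. ∎

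A *sign* is a variable with values $\pm1$, and a *coin* is an independent uniform sign. A model is *admissible* if every edge of its ADMG projects to an edge of $G$.

**Property 3 (Padding).** Two admissible models on the same signs can be made compatible by adding the same variables to both. The added variables are independent coins under every intervention that does not set them. If $G$ has no self-loops and each cluster holds one sign, then one added variable per cluster suffices.

*Proof.* Put a coin in each empty cluster. Then add a childless spare variable to each cluster. It is the product of a private exogenous coin, one non-spare variable from each parent cluster, and one shared exogenous coin for each incident bidirected edge. A cluster with a directed self-loop counts as its own parent. For a bidirected self-loop, add a second spare with its own private coin, sharing an exogenous coin with the first. Every edge of $G$ is now realized, and the private coins make the spares uniform and independent of everything else. ∎

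The next construction extends the parity models of Shpitser and Pearl (2006). Perturbations of the uniform distribution of this kind also appear in Evans (2018).

**Property 4 (Parity mechanism).** Let $I\subseteq\mathbb C$ be connected, with $I=\mathrm{An}_I(R)$. Let $z=(z_1,\dots,z_d)$ be existing signs, each located in a parent of some cluster of $I$. Put $\kappa=2^{-d-1}$, and let $f$ be a function with $|f(z)|<\kappa^{|I|}$. Using admissible mechanisms and fresh exogenous variables, one can append a sign $t_C$ to each $C\in I$ with joint kernel
$$2^{-|I|}\Big(1+f(z)\prod_{C\in R}t_C\Big).$$
If at least one new sign is set by intervention, the remaining new signs are jointly uniform given $z$.

*Proof.* Assign each $C\in I\setminus R$ to a child in $I$ that is closer to $R$. Assign each $z_i$ to a cluster of $I$ that is a child of its own cluster. Expand $f(z)=\sum_J f_J\prod_{i\in J}z_i$ over subsets $J\subseteq\{1,\dots,d\}$.

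Choose a bidirected spanning tree of $I$, with an exogenous coin $L_{e,J}$ for each tree edge $e$ and each $J$. Fix $C_0\in I$. Put $a_{C_0,J}=f_J\kappa^{1-|I|}$, and $a_{C,J}=\kappa$ for $C\ne C_0$. Give $t_C$ the conditional probability
$$\frac12\Big(1+t_C\sum_J a_{C,J}\prod_{C'\text{ assigned to }C}t_{C'}\prod_{i\in J\text{ assigned to }C}z_i\prod_{e\ni C}L_{e,J}\Big).$$
It is positive because $|a_{C,J}|\le\kappa$, and the directed edges used are acyclic.

Expand the product over $C$. In each term, every $C$ contributes either $1$ or the summand of some $J$. The term survives averaging over the $L_{e,J}$ only if both ends of every tree edge make the same choice, so all clusters must make the same choice. If all choose $J$, each $t_C$ with $C\notin R$ occurs twice, which leaves $f_J\prod_{i\in J}z_i\prod_{C\in R}t_C$. This gives the stated kernel. An intervention removes a factor, which forces the choice $1$ there and hence everywhere. ∎

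### A.2 Proof of Theorem 1

**Reduction to one SCC.** Order the SCCs of $G[W]$ topologically. Fix one of them, $K$, and let $W^-$ be the union of the earlier ones. For a cell $U=D\cap K$, where $D$ is a district of $W$, put
$$q_U=\frac{Q[D\cap(W^-\cup K)]}{Q[D\cap W^-]},$$
and define $q'_U$ likewise in the second model. By Property 1, $\prod_U q_U=Q[W^-\cup K]/Q[W^-]$, which is determined by $Q[W]$. Thus $\prod_Uq_U=\prod_Uq'_U$.

We show that this equality holds separately on each connected component of the link relation. The theorem then follows by multiplying over the components contained in $B$ and over all $K$.

From now on, fix the values of all variables outside $K$. Let $\sigma,\sigma'$ be topological orders of the two ADMGs. Adding the variables of $U$ one at a time in the order $\sigma$ writes $q_U$ as a telescoping product $\prod_{V\in U}q_V$. By Property 1(a,c), $q_V$ is a positive conditional distribution of $V$ given $\sigma$-earlier variables of $F(U)$. The same holds for $q'_U$ and $\sigma'$.

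**Splitting the variables.** Introduce two copies $a_V,b_V$ of each variable $V$ of $K$. In $q_U$ and $q'_U$, read the variables of $\mathrm{Hd}(U)$ from $a$ and those of $F(U)\setminus\mathrm{Hd}(U)$ from $b$. Let $k(a,b)$ and $k'(a,b)$ be the resulting products over all cells. For each $b$, these are Bayesian network distributions of $a$, in the orders $\sigma$ and $\sigma'$ respectively. Put
$$H=\log(k'/k).$$
Then $H(a,a)=0$. Moreover, $H$ is a sum of one term per cell, and each term involves at most one copy of each variable. We claim that $H=0$ everywhere.

Write $Z\Rightarrow V$ if some cell has $Z$ in its window and $V$ in one of its heads. We first note that
$$\text{if } Z\in\mathrm{Hd}(U)\text{ and }V\in F(U),\text{ then }\ V\in\mathrm{Hd}(U)\iff Z\Rightarrow V.\tag{1}$$
For the forward implication, $U$ itself is a witness. Conversely, a witness $U'$ for $Z\Rightarrow V$ equals $U$ or is linked to it, so $V\in \mathrm{Hd}(U')\cap F(U)\subseteq\mathrm{Hd}(U)$.

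Fix a reference value for each variable. Let $\Delta_t f$ be $f$ minus its value with coordinate $t$ set to the reference. By (1), all terms of $H$ that involve $a_Z$ read any given variable from the same copy. Therefore:

(★) *$\Delta_{a_Z}H$ involves at most one copy of each variable. If it, or a further difference of it, vanishes on the diagonal $a=b$, then it vanishes identically.*

Suppose that $H$ is not constant. Let $T$ be the $\sigma$-last variable such that $H$ depends on $a_T$ or $b_T$. Let $I$ consist of $T$ and its $\sigma$-predecessors in $K$. Summing out the $a$-coordinates outside $I$ gives $k'_I=k_Ie^H$. The marginal $k_I$ does not depend on $b_T$, so
$$\Delta_{b_T}H=\Delta_{b_T}\log k'_I.\tag{2}$$

**$H$ does not depend on $b_T$.** Suppose that it does. Factor $k'_I$ by the chain rule in the order $\sigma'$. The factor of $a_V$ involves only those $b$-coordinates that strictly precede $V$ in $\sigma'$. Let $Z\in I$ be the $\sigma'$-last variable whose factor depends on $b_T$. In particular, $Z\ne T$.

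Only the factors up to $Z$ contribute to (2). None of them involves $b_Z$, and only the factor of $Z$ involves $a_Z$. Two different positive distributions of $a_Z$ have a nonconstant ratio. Hence
$$\Delta_{b_Z}\Delta_{b_T}H=0,\qquad \Delta_{a_Z}\Delta_{b_T}H\neq0.\tag{3}$$
So some term of $H$ involves both $a_Z$ and $b_T$, and (1) gives $Z\not\Rightarrow T$. By the definition of $\Rightarrow$, no term then involves $a_T$ together with a copy of $Z$.

The mixed difference in $(T,Z)$ of the zero function $H(a,a)$ is the sum, on the diagonal, of the four mixed differences of $H$ in a copy of $T$ and a copy of $Z$. This identity holds term by term, because each term uses at most one copy of each variable. Three of the four differences vanish. So $\Delta_{a_Z}\Delta_{b_T}H$ vanishes on the diagonal, and by (★) it vanishes everywhere. This contradicts (3).

**$H$ does not depend on $a_T$.** The difference in $T$ of $H(a,a)$ is now the restriction of $\Delta_{a_T}H$ to the diagonal. It is zero, so (★) gives $\Delta_{a_T}H=0$.

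These two conclusions contradict the choice of $T$. Thus $H$ is constant, hence zero, and $k=k'$.

**Separating the components.** By induction on the updates, the heads of a cell lie in cells of its own link component. So for fixed $b$, $k$ is a product of distributions on disjoint sets of $a$-coordinates, one per component. Each factor is a marginal of $k$, and therefore equals the corresponding factor of $k'$. Setting $b=a$ completes the proof. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Consider the following polynomial-time algorithm.

1. Split $A$ into its blocks. Keep splitting each piece into its own blocks until all pieces are tied.
2. For each piece $S$, start with $W=\mathbb C$. Alternately replace $W$ by its block containing $S$ and by $\mathrm{An}_W(S)$, until neither operation changes it.
3. Accept if the final $W$ equals $S$ for every piece.

By Property 2, step 2 is well defined, and every tied subset of $A$ lies in one piece.

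Suppose the algorithm ends with $W\neq S$. Then $W$ is tied and $W=\mathrm{An}_W(S)$. Also $W\not\subseteq A$, since otherwise $W$ would lie in the piece $S$. So $(S,W)$ is a block hedge.

Conversely, let $(S_0,W_0)$ be a block hedge, and let $S$ be the piece containing $S_0$. The set $S\cup W_0$ is tied, and within it every cluster is an ancestor of $S$. It therefore survives step 2, and the algorithm rejects.

Now suppose the algorithm accepts, and take two compatible models that agree on $Q[\mathbb C]=P$. Each replacement in step 2 preserves agreement on $Q[W]$, by Theorem 1 or Property 1(c). So the models agree on every $Q[S]$. The pieces are unions of districts of $A$, so the models agree on $Q[A]=\prod_SQ[S]$, and hence on the effect. This proves Theorem 2.

For the corollary, let $(S,W)$ be a block hedge. Both sets are connected once the clusters of each SCC are joined by bidirected edges. For each cluster of $W\setminus S$, keep one outgoing edge along a shortest path to $S$ in $G[W]$, and discard all other directed edges. This gives nested C-forests on $S$ and $W$ with root set $S\subseteq A$. Every parent of $A$ outside $A$ belongs to $X$, so $W$ meets $X$, while $S$ does not. Thus every block hedge yields an SC-hedge, and Theorem 2 applies. ∎

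### A.4 Proof of Theorem 3

By Theorem 2, it remains to show that a block hedge $(S,W)$ implies non-identifiability.

**Reduction to $Q[A]$.** It suffices to find admissible models on signs with the same positive distribution and different $Q[A]$. Given such models, attach to each variable in $A\setminus Y$ a chain of new noisy copies along a directed path to $Y$ in $G[A]$. Each copy flips its input with probability $1/4$. The observational distributions remain equal and positive. The distribution of $Y$ under $do(x)$ is the image of $Q[A]$ under a tensor product of invertible channels, so it differs between the models. Property 3 then makes the models compatible.

**Ordinary hedges.** Suppose that $S$ and $W$ are both connected. Apply Property 4 with $d=0$ and a small constant $f\neq0$. In the first model take $(I,R)=(W,S)$. In the second take $(I,R)=(S,S)$, with coins on $W\setminus S$. The distributions coincide. Since $W\not\subseteq A$, the kernel $Q[A]$ is uniform in the first model. Since $S\subseteq A$, it is not uniform in the second.

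In a tame graph, a tied set with several districts is strongly connected, because each district and each link stays within one SCC. This reduces two more cases to the one just treated:

- If $W$ is connected but $S$ is not, replace $S$ by one of its clusters.
- If $W$ has several districts and one of them, $D$, meets both $A$ and its complement, use the pair $(\{C\},D)$ for any $C\in D\cap A$.

In the remaining case, the cells of $W$ are its districts. Each is strongly connected and lies on one *side*, either inside $A$ or outside $A$. Both sides occur and $W$ is tied, so some link joins the two sides. Run the updates of Definition 3 one head at a time, and stop as soon as such a link is present. Until then, every head lies on the side of its cell.

**Emissions.** We realize each update by combining arc reversal (Shachter, 1986) with a probabilistic version of uncomputation (Bennett, 1973).

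Let $\mathrm{In}(U)$ be the set of clusters of $W$ with an edge, other than a self-loop, into a cluster of $U$. Then $F(U)\setminus U\subseteq \mathrm{In}(U)$. If $|U|\geq2$, strong connectivity gives $F(U)=\mathrm{In}(U)$.

A *step* by $U$ appends a sign $t$, located in any cluster of $U$, with law $\frac12(1+tf(z))$. Here $z$ lists existing signs located in $\mathrm{In}(U)$, and $f$ is called the *bias*. Property 4, with a single root, implements every step of sufficiently small bias. The other variables it creates are distributed as independent coins, and later steps never read them. We omit them from the notation and add them as coins to the other model. They contribute only constant factors to $P$ and $Q[A]$.

Say that $U$ *emits into* a cluster $C$ if the following holds. For every finite list $z$ of signs located in $\mathrm{In}(U)$, there are a new sign $v$ in $C$, a finite list $g$ of further new signs, and two fixed sequences of steps by cells on the side of $U$. For every $\varepsilon>0$ and all sufficiently small $f$, the biases of these steps can be chosen below $\varepsilon$ in absolute value so that, for some positive kernel $r$:

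- (E1) the first sequence generates $(v,g)$ from $z$ with law $\frac12(1+vf(z))\,r(g\mid z,v)$;
- (E2) the second sequence generates $g$ from $(z,v)$ with law $r(g\mid z,v)$.

We call $g$ the *residue*.

When checking (E1) and (E2), emissions already established on the same side may be used in place of steps. To see this, give every emission in either sequence its own residue, and multiply the joint law by all the corresponding kernels $r$. To run one sequence, perform its emissions by (E1), and then append the residues of the other sequence by (E2).

**Claim.** *Up to the stopping time, every cell emits into each of its heads.*

For $C\in U$, a single step suffices, with empty residue. Suppose a new head $C\in\mathrm{Hd}(U')\cap F(U)$ is added to $\mathrm{Hd}(U)$, and choose $M\in\mathrm{Hd}(U)\cap F(U')$. By induction, $U$ emits into $M$ and $U'$ emits into $C$. Since $C\notin U$, we have $C\in\mathrm{In}(U)$.

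*Case 1: $M\in\mathrm{In}(U')$.* Take $m$ in $M$ and $v$ in $C$, with law given $z$ equal to
$$\tfrac14\big(1+mf(z)/\gamma\big)(1+\gamma mv).$$
The bias of $v$ given $z$ is $f(z)$. For (E1), $U$ emits $m$ given $z$, and then $U'$ emits $v$ given $m$. For (E2), $U$ emits $m$ with its conditional law given $(z,v)$.

*Case 2: $M\notin\mathrm{In}(U')$.* Then $U'=\{M\}$, so $M\in\mathrm{In}(U)$. Since $C$ is a new head of $U$, we have $C\ne M$, so $C\in\mathrm{In}(U')$. Consider the first head $N$ that was added to $\mathrm{Hd}(U')$, through a link with some cell $U''$. At that time $M$ was the only head of $U'$. Hence $M\in\mathrm{In}(U'')$, $N\in\mathrm{In}(U')$, and $U''$ emits into $N$.

Take $m,m'$ in $M$, $n$ in $N$ and $v$ in $C$, with law given $z$ equal to
$$\tfrac1{16}\big(1+mf(z)/\gamma^3\big)(1+\gamma mn)(1+\gamma nm')(1+\gamma m'v).$$
Again the bias of $v$ given $z$ is $f(z)$. Since this law is a Markov chain, it can be generated as follows.

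- For (E1): $U$ emits $m$ given $z$; $U''$ emits $n$ given $m$; $U'$ emits $v$ given $n$; and $U'$ emits $m'$ given $(n,v)$.
- For (E2): $U$ emits $m'$ given $(z,v)$; $U$ emits $m$ given $(z,m')$; and $U''$ emits $n$ given $(m,m')$.

In both cases, choosing first $\gamma$ and then $f$ small makes the joint law arbitrarily close to uniform. All the required biases are then as small as needed. This proves the claim.

**The two models.** Let $U\subseteq A$ and $U'\subseteq W\setminus A$ be linked at the stopping time. Take a sign $m$ in a cluster of $\mathrm{Hd}(U)\cap F(U')$ and a sign $v$ in a cluster of $\mathrm{Hd}(U')\cap F(U)$. Heads lie on the side of their cell, so $m$ is located in $\mathrm{In}(U')$ and $v$ in $\mathrm{In}(U)$.

For small $\theta\neq0$, let $U$ emit $m$ with bias $\theta v$, residue $g$ and kernel $r$. Let $U'$ emit $v$ with bias $\theta m$, residue $g'$ and kernel $r'$. The distribution
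$$\tfrac14(1+\theta mv)\,r(g\mid v,m)\,r'(g'\mid m,v)$$
can be generated in two ways:

- Draw $v$ as a coin, then $(m,g)$ by (E1), then $g'$ by (E2).
- Draw $m$ as a coin, then $(v,g')$ by (E1), then $g$ by (E2).

The variables located in $A$ are $m$ and $g$. So $Q[A]$ equals $\frac12(1+\theta mv)\,r$ in the first model and $\frac12\,r$ in the second. These differ. ∎

### A.5 Proof of Theorem 4

Let $\varphi$ be a CNF formula with $n$ variables and $c\ge1$ nonempty clauses. Let $\mathcal L$ be its set of $2n$ literals, and put $N=n+c$. We construct an effect that is identifiable exactly when $\varphi$ is unsatisfiable.

**The graph.** Arrange *gates* in layers $0,\dots,N$. Each gate $g$ carries sets $\Gamma_g\subseteq\Lambda_g\subseteq\mathcal L$.

| Layer | Gates | $\Lambda_g$ | $\Gamma_g$ |
|---|---|---|---|
| $0$ | one gate, named $0$ | $\mathcal L$ | $\mathcal L$ |
| $1\le i\le n$ | one for each literal $\ell$ of variable $i$ | $\mathcal L\setminus\{\neg\ell\}$ | $\mathcal L\setminus\{\neg\ell\}$ |
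| $n+j$, $1\le j\le c$ | one gate | $\mathcal L$ | the literals of clause $j$ |

Add one more index $*$, with $\Lambda_*=\mathcal L$. There is a cluster $X_g$ for each gate, and a cluster $K_{g,\ell}$ for each index $g$, including $*$, and each $\ell\in\Lambda_g$. The edges are:

- $X_g\to X_{g'}$ when $g'$ lies in the layer after $g$;
- $X_g\to K_{*,\ell}$ for the gate $g$ of layer $N$ and every $\ell$;
- $K_{g,\ell}\rightleftarrows K_{g',\ell}$ for $g\neq g'$;
- $K_{g,\ell}\leftrightarrow K_{g,\ell'}$ for $\ell\neq\ell'$;
- $X_g\leftrightarrow K_{g,\ell}$ for $\ell\in\Gamma_g$.

The query is the effect of $X_0$ on all other clusters, namely $Q[\mathbb C\setminus\{X_0\}]$.

The construction takes polynomial time. There is one district $D_g$ for each index and one nontrivial SCC for each literal, so no district meets an SCC twice. No directed edge lies within a district. Hence the query equals $\big(\sum_{x_0}Q[D_0]\big)\prod_{g\neq0}Q[D_g]$. District kernels are identifiable in any fixed ADMG (Tian and Pearl, 2003), so each compatible ADMG identifies the query.

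**If $\varphi$ is satisfiable, the effect is not identifiable.** Let $\rho$ be the set of true literals of a satisfying assignment. In each layer $t$ there is a gate $g_t$ with $\rho\subseteq\Lambda_{g_t}$ and $\rho\cap\Gamma_{g_t}\neq\emptyset$. The sets
$$I_t=\{X_{g_t}\}\cup\{K_{g_t,\ell}:\ell\in\rho\}\quad(0\le t\le N),\qquad I_{N+1}=\{K_{*,\ell}:\ell\in\rho\}$$
are therefore connected. For $t\le N$, every cluster of $I_t$ has a child in $I_{t+1}$, and every cluster of $I_{N+1}$ has a child in $I_t$.

Put one sign in each cluster, and let $s_t$ be the product of the signs in $I_t$. For small $\gamma>0$, consider the positive distribution
$$P\ \propto\ \prod_{t=0}^{N}(1+\gamma s_ts_{t+1}).$$
The $s_t$ form a Markov chain. Given this chain, the groups $I_t$ are independent and uniform subject to their products. All remaining signs are coins. We generate $P$ in two ways, using Property 4 with $I=R=I_t$.

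- *First model.* Draw $I_0$ as coins. Then draw each $I_{t+1}$ given $s_t$.
- *Second model.* Draw $I_{N+1}$ as coins, and $I_0$ given $s_{N+1}$. Then, for $t=1,\dots,N$, draw $I_t$ given $(s_{t-1},s_{N+1})$.

Each conditional law is proportional to $1+s_tf$, where $f$ is a function of permitted inputs and tends to zero with $\gamma$. So both models are admissible for small $\gamma$.

Now intervene on $X_0$, and compute $s_0$ using the imposed value. In the first model, $\mathbb E[s_0s_{N+1}]=\gamma^{N+1}$. In the second, the last part of Property 4 makes the other signs of $I_0$ uniform given $I_{N+1}$, so $\mathbb E[s_0s_{N+1}]=0$. The effects differ. By Property 3, both models can be made compatible with exactly two variables per cluster.

**If $\varphi$ is unsatisfiable, the effect is identifiable.** Take two compatible models with the same distribution, for any cluster sizes. For $\rho\subseteq\mathcal L$, delete all clusters $K_{g,\ell}$ with $\ell\notin\rho$, and let $D_g(\rho)$ be what remains of $D_g$. No deleted cluster has a remaining child. Property 1 therefore gives
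$$\sum_g h[D_g(\rho)]=0,\tag{4}$$
where the sum includes $*$. For a gate $g$, call $(g,\rho)$ *active* if $h[D_g(\rho)]$ depends on the variables of $X_g$. An active pair has three properties.

1. *The pair $(g,\rho\cap\Lambda_g)$ is active.* Indeed, $D_g(\rho\cap\Lambda_g)=D_g(\rho)$.

2. *The set $\rho$ meets $\Gamma_g$.* Otherwise, Property 1(b) gives
$$h[D_g(\rho)]=h[X_g]+h[D_g(\rho)\setminus\{X_g\}].$$
The second term does not involve $X_g$, by Property 1(a). The first term is zero: the $X$-clusters form an ancestral, acyclic subgraph without bidirected edges, so $Q[X_g]$ is the observational conditional of $X_g$ given its parent clusters. This contradicts activity.

3. *If $g$ is not in layer $N$, then $(g',\rho)$ is active for some gate $g'$ of the next layer.* By (4) and Property 1(a), some such $h[D_{g'}(\rho)]$ depends on $X_g$. Suppose it does not depend on $X_{g'}$. Then by Property 1(d) it equals $h[D_{g'}(\rho)\setminus\{X_{g'}\}]$. The latter set contains no child of $X_g$, so this function does not depend on $X_g$, a contradiction.

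Suppose that $(0,\mathcal L)$ is active. Apply 3 and 1 through the first $n$ layers. This gives an active pair whose set $\rho$ contains exactly one literal of each variable. By 3, every clause gate is active with this same $\rho$. By 2, $\rho$ meets every clause, so it satisfies $\varphi$, a contradiction.

Hence $h[D_0]$ does not depend on $X_0$, and Property 1(d) gives $h[D_0\setminus\{X_0\}]=h[D_0]$. By (4) with $\rho=\mathcal L$,
$$h[\mathbb C\setminus\{X_0\}]=h[D_0\setminus\{X_0\}]+\sum_{g\neq0}h[D_g]=0.$$
The two models agree on the effect.

This reduces unsatisfiability to identifiability, both for unknown sizes and for clusters of size two. ∎
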